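# The Tail Accuracy of Geometric Density Estimation with Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wager proposed estimating a Gaussian mixture density by $L_2$ projection, as a fast substitute for maximum likelihood in empirical Bayes problems. We determine when this substitution preserves the rate of convergence in squared Hellinger distance and in empirical Bayes regret. For priors with tails $\exp(-\kappa|a|^\alpha)$, maximum likelihood attains the rate $n^{-1+o(1)}$ for every $\alpha>0$. The projection estimator has two phase transitions. It attains this rate for $\alpha<2/3$ and for $\alpha>2$, but its rate exponent is exactly $1/2$ for $2/3<\alpha<2$. This range includes the Laplace, logistic and spike-and-Laplace priors. The estimator is also polynomially suboptimal for every non-degenerate normal prior. The main tool is a complex-analytic identity, which shows that sampling noise from the center of the distribution spreads into the tails of the fit. Finally, we show that one fixed Gaussian weight in the Fourier objective restores the rate $n^{-1+o(1)}$ for all $\alpha<2$.

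**Keywords:** empirical Bayes, Hellinger distance, least squares, minimum distance estimator, mixture model, phase transition.

## 1 Introduction

Suppose that we observe
$$X_i=\mu_i+\varepsilon_i,\qquad \mu_i\sim G,\quad \varepsilon_i\sim\mathcal N(0,1),\qquad 1\le i\le n, \tag{1}$$
with all variables independent. The observations have density $f=\varphi*G$, where $\varphi$ is the standard normal density. The posterior mean of $\mu_i$ is $X_i+f'(X_i)/f(X_i)$ [Efron, 2011]. An empirical Bayes analysis therefore needs an estimate of $f$ with small relative error, also where $f$ is small.

The usual choice is the non-parametric maximum likelihood (ML) estimator. Wager [2013] proposed a geometric alternative. With $P_n$ the empirical distribution, his projection estimator is
$$\hat f=\varphi*\hat G=\operatorname{argmin}\Big\{\|h\|_2^2-2\int h\,dP_n:\ h=\varphi*G',\ G'\text{ a sub-probability measure}\Big\}. \tag{2}$$
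It solves a quadratic program and converges at a nearly parametric rate in $L_2$. In his simulations it fitted the tails about as well as ML, at much lower cost.

An $L_2$ error of order $n^{-1/2}$ gives no control of the relative error where $f\le n^{-1/2}$. So the $L_2$ theory leaves open whether (2) can replace ML in empirical Bayes analysis. We study this question under the losses
$$H^2=\int\big(\hat f^{1/2}-f^{1/2}\big)^2,\qquad \mathrm{Reg}=\int\Big(\frac{\hat f'}{\hat f}-\frac{f'}{f}\Big)^2f. \tag{3}$$
The second is the excess mean squared error of the plug-in Bayes rule on a new observation. Table 1 gives the answer, which is not monotone in the weight of the tails.

| Tails $\exp(-\kappa\lvert a\rvert^\alpha)$ of the prior | ML | Projection (2) |
|---|---|---|
| $\alpha>2$, or compact support | $n^{-1}$ | $n^{-1}$ |
| $\alpha=2$, $\kappa=1/(2v)$ | $n^{-1}$ | between $n^{-(2+v)/(2+2v)}$ and $n^{-1/2}$ |
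| $2/3<\alpha<2$ | $n^{-1}$ | exactly $n^{-1/2}$ |
| $\alpha<2/3$ | $n^{-1}$ | $n^{-1}$ |

Table 1: Rates for both losses in (3), up to factors $n^{o(1)}$, in the sense of (4) below. The entries $n^{-1}$ are upper bounds. The ML column is known, and the last column is proved here.

The first row covers both priors in Wager's simulations and supports what he observed. The third row covers the spike-and-Laplace prior of Johnstone and Silverman [2004]. There the trivial bound $H^2\le\|\hat f-f\|_1$ already has the right exponent. Our lower bounds hold at each fixed prior, with no least favorable sequence involved. Section 3 gives a modification of (2) that removes the failure in the third row and is still a quadratic program.

### 1.1 Related Methods

The ML rates in Table 1 go back to Zhang [2009] and Jiang and Zhang [2009]. See Saha and Guntuboyina [2020] for extensions, Chen and Wu [2026] for sharp comparisons between the two losses, and Han, Martínez León and Qian [2026] for local Hellinger bounds. Like the last paper, we use optimality against local perturbations of the fitted prior.

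For monotone densities, least squares and ML coincide. For convex densities they have the same pointwise limit [Groeneboom et al., 2001]. For Poisson mixtures, Jana et al. [2022] show that several minimum distance estimators have optimal regret, while Shen and Wu [2022] show that rules which ignore the mixture structure can fail. The estimator (2) respects the mixture structure and is nearly minimax in $L_2$, so its failure has a different cause.

Nearly parametric $L_2$ bounds follow from Fourier truncation [Zhang, 1997, Kim, 2014]. Nguyen et al. [2025] apply this device to least squares, and we use it in Lemma A.2. Jung and Gao [2026] show that Hellinger and total variation distances have the same polynomial order when both priors lie in a fixed compact set. Our light-tail result is related, but (2) does not restrict the support of $\hat G$, and most of the work is to exclude distant atoms.

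Our main identity uses the reproducing formula of Bargmann [1961], with weights chosen in the manner of a Carleman estimate. Polyanskiy and Wu [2020] earlier applied complex analysis to the optimality conditions of ML, in order to count atoms.

## 2 Theoretical Results

Define the rate exponents
$$\gamma_H=\liminf_{n\to\infty}\frac{-\log\mathbb E H^2}{\log n},\qquad \gamma_R=\liminf_{n\to\infty}\frac{-\log\mathbb E\,\mathrm{Reg}}{\log n}. \tag{4}$$
Each is the largest $\gamma$ for which the risk is at most $n^{-\gamma+o(1)}$.

Write $V(a)=\kappa|a|^\alpha$ with $\kappa,\alpha>0$. We say that $G$ satisfies $(T_\alpha)$ if, for some positive constants $c$ and $C$,
$$dG(a)\ge c\,e^{-V(a)}da\ \text{ on }\mathbb R,\qquad dG(a)\le C e^{-V(a)}da\ \text{ outside a compact set.}$$
An atom at zero is allowed. All proofs are in the appendix.

### 2.1 Priors for Which Projection Fails

**Theorem 2.1** (Intermediate Tails). *Let $G$ satisfy $(T_\alpha)$ with $2/3<\alpha<2$. Then*
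$$\gamma_H=\gamma_R=\tfrac12 .$$
*If moreover $\alpha\le1$, then $\log H^2/\log n$ and $\log\mathrm{Reg}/\log n$ both converge in probability to $-1/2$.*

The failure also occurs in the textbook normal-normal model.

**Theorem 2.2** (Gaussian Tails). *Let $G=\mathcal N(0,v)$ with $v>0$, or more generally let $G$ satisfy $(T_2)$ with $\kappa=1/(2v)$. Then*
$$\frac12\le\gamma_H,\ \gamma_R\le\frac{2+v}{2+2v}<1 .$$

### 2.2 Priors for Which Projection Matches Maximum Likelihood

Both endpoints of the range in Theorem 2.1 are sharp.

**Theorem 2.3** (Heavy Tails). *Let $G$ satisfy $(T_\alpha)$ with $\alpha<2/3$. Then*
$$\mathbb EH^2+\mathbb E\,\mathrm{Reg}\le n^{-1}\exp\big\{C(\log n)^{\alpha/(2-2\alpha)}\big\}=n^{-1+o(1)}.$$

**Theorem 2.4** (Light Tails). *Let $G$ be any prior with $x^{-2}\log G(|a|>x)\to-\infty$ as $x\to\infty$. Then*
$$\mathbb EH^2+\mathbb E\,\mathrm{Reg}\le n^{-1+o(1)}.$$

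### 2.3 How Noise Reaches the Tails

Put $L=\log n$ and $T=\sqrt L$. Let $u=\hat f-f$ be the error and $\xi=P_n-f\,dx$ the sampling noise. The functions $\omega=\varphi*u$ and $\eta=\varphi*\xi$ are entire. The optimality conditions for (2) say that, for some $\lambda\ge0$, the function
$$\psi=\lambda+\omega-\eta$$
is non-negative on $\mathbb R$ and vanishes on the support of $\hat G$. We call $J=\int\psi\,dG$ the *slack*.

Write $z=x+it$, let $S=\{|t|<4T\}$, and set $[F](z)=e^{-t^2/2}F(z)$. Then $[\omega](x+it)$ is a windowed Fourier transform of the error, at position $x$ and frequency $t$.

**Lemma 2.5** (Weighted Identity). *For every bounded holomorphic function $\chi$ on $S$,*
$$\Big|\int\chi\psi\,dG+\frac1{\sqrt\pi}\iint_S\chi\,[\psi]\,\overline{[\omega]}\,dx\,dt\Big|\le Cn^{-4}\sup_S|\chi|. \tag{5}$$

The proof of Theorem 2.1 has three parts. First, the double integral in (5) is concentrated near the curve $t^2=L-2V(x)$. Second, there is a weight $\chi$ that is at least one on the real axis, essentially positive along the curve, and very small where the curve crosses $x=0$, which is where the noise is. If the tails were fitted well, (5) would then force $J$ to be extremely small. Third, a separate argument shows that $J$ cannot be that small.

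The following heuristic explains the threshold $2/3$. The fit follows the noise up to a frequency of about $T$ and then stops abruptly. This creates a ripple of amplitude about $n^{-1/2}$, which decays exponentially on the length scale $T$. The density falls to $n^{-1/2}$ at a distance of order $L^{1/\alpha}$. Over that distance the ripple is damped by $\exp(-cL^{1/\alpha-1/2})$, which is $n^{-o(1)}$ exactly when $\alpha>2/3$.

## 3 Computation

Wager computes (2) by least squares in Fourier space. We propose multiplying the squared residual at frequency $s$ by $e^{-s^2}$. With $\mathcal F$ the Fourier transform, let $\tilde f=\varphi*\tilde G$, where the sub-probability measure $\tilde G$ minimizes
$$\frac1{2\pi}\int e^{-s^2}\,\big|e^{-s^2/2}\mathcal FG'(s)-\mathcal FP_n(s)\big|^2ds=\|\varphi*(\varphi*G'-P_n)\|_2^2. \tag{6}$$
The constraints are unchanged, and the weight depends on neither the data nor $n$.

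Weighted characteristic function criteria are classical [Heathcote, 1977], as is smoothing both the model and the data [Basu and Lindsay, 1994]. What is new is the effect of this particular weight on the tails.

**Theorem 3.1** (Smoothed Projection). *Let $G$ satisfy $(T_\alpha)$ with $\alpha<2$. Then the losses (3) of $\tilde f$ satisfy*
$$\mathbb EH^2+\mathbb E\,\mathrm{Reg}\le n^{-1+o(1)}.$$

Informally, the noise at $x$ has size $\sqrt{f(x)/n}$, and the model can follow it up to the frequency $s$ with $e^{-s^2}=1/(nf(x))$. After smoothing by $\varphi$, the remaining noise has size $\sqrt{f(x)/n}\,e^{-s^2/2}=1/n$ at every $x$. No region is then noisy enough to contaminate another.

## 4 Discussion

We have not determined the exact exponents at $\alpha=2/3$ and $\alpha=2$. For $1<\alpha\le2$, our lower bounds on the risk hold along an infinite sequence of sample sizes. This suffices for the statements about (4), but we have not shown that the lower limits there are limits. The results are also asymptotic, with slowly decaying $o(1)$ terms. They do not measure the gap to ML at moderate sample sizes.

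## A Proofs

Throughout, $n$ is large. Positive constants $c,C$ may depend on $G$ and on fixed parameters, and may change from line to line. We write $\varphi_v$ for the centered normal density with variance $v$, and put
$$\nu=\hat G-G,\qquad p=\varphi*f,\qquad \xi(w)=\int w\,d\xi .$$
For every prior we consider, we can fix $B$ with $T\le B\le T^C$ and $\mathbb P(|X_1|>B)\le n^{-10}$.

We use three elementary facts. First, for a finite signed measure $\varrho$,
$$|[\varphi*\varrho](z)|\le\varphi*|\varrho|(x),\qquad |[\varphi_2*\varrho](z)|\le e^{-t^2/4}\,\varphi_2*|\varrho|(x). \tag{7}$$

Second, let $w=\varphi*\varrho$ with $|\varrho|(\mathbb R)\le2$. The map $t\mapsto[\varphi*w](x+it)$ is the Fourier transform of $y\mapsto\varphi(y)w(x-y)$. Plancherel's identity and (7) give
$$\int_{x-2}^{x+2}w^2\le C\int_{-4T}^{4T}|[\varphi*w](x+it)|^2dt+Cn^{-8}. \tag{8}$$

Third, let $F$ be entire and bounded on horizontal strips. For fixed $x$, $\sigma>0$ and $q\in\{1,2\}$, the three lines theorem shows that
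$$K_F(t)=\log\big\|F(\cdot+it)\,e^{-(\cdot+it-x)^2/\sigma^2}\big\|_{L_q(\mathbb R)}\quad\text{is convex in }t. \tag{9}$$
We take $q=1$ unless stated otherwise.

### A.1 Preliminaries

**Lemma A.1.** *The measure $\hat G$ has mass one. For some $\lambda\in[0,1]$, we have $\psi\ge0$ on $\mathbb R$, $\psi=0$ on the support of $\hat G$, and $\int(\psi-\lambda)\,dx=0$. For every $w=\varphi*(G'-G)$ with $G'$ a sub-probability measure,*
$$\xi(w)-\langle u,w\rangle\le J=\xi(u)-\|u\|_2^2. \tag{10}$$
*For every interval $I$ of length one,*
$$\hat G(I)\le C\sup_I\varphi*P_n. \tag{11}$$

*Proof.* Let $\Gamma=\varphi*(P_n-\hat f)=\eta-\omega$ and $\lambda=\int\Gamma\,d\hat G$. First-order optimality gives $\int\Gamma\,dG'\le\lambda$ for every sub-probability measure $G'$. Hence $\lambda\ge0$ and $\psi=\lambda-\Gamma\ge0$.

If $\hat G$ has mass $m$, then $0\le\int\psi\,d\hat G=\lambda(m-1)$, so both sides vanish. If $m<1$, then $\lambda=0$ and $\Gamma\le0$, which contradicts $\int\Gamma=1-m$.

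The left side of (10) is $\int\Gamma\,d(G'-G)\le\lambda-\int\Gamma\,dG=J$, with equality at $G'=\hat G$. Finally, $\varphi_2*\hat G\le\varphi*P_n$ on the support of $\hat G$, which gives (11). □

**Lemma A.2.** *There is an event $\Omega$ with $\mathbb P(\Omega^c)\le Cn^{-2}$ on which $\max_i|X_i|\le B$ and*
$$|[\eta](z)|\le C\big(\sqrt{Lp(x)/n}+L/n\big)\ \text{ on }S,\qquad \varphi*P_n\le2p+CL/n, \tag{12}$$
$$\|u\|_2^2+J\le\frac{CT^3}n,\qquad \lambda+\|u\|_1+\|u\|_\infty+\sup_S\big(|[\omega]|+|[\psi]|\big)\le \frac{T^C}{\sqrt n}. \tag{13}$$

*Proof.* The quantity $[\eta](z)$ is a centered average of variables of modulus $\varphi(x-X_i)$, whose second moment is at most $p(x)$. Bernstein's inequality on a grid of mesh $n^{-2}$ gives (12) for $|x|\le n$. For $|x|>n$ it follows from $\max|X_i|\le B$. Similarly, Hoeffding's inequality gives $|\mathcal F\xi(s)|\le CT/\sqrt n$ for all $|s|\le2T$.

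Since $|\mathcal Fu(s)|\le2e^{-s^2/2}$, splitting at $|s|=2T$ yields
$$\xi(u)\le CT^{3/2}n^{-1/2}\|u\|_2+Cn^{-2},\qquad \|u\|_\infty\le CT^{1/2}\|u\|_2+Cn^{-2}.$$
With (10), this bounds $\|u\|_2$, $J$ and $\|u\|_\infty$. Next, $\|u\|_1=2\int u_-\le 2\sqrt{2B}\|u\|_2+2n^{-10}$ and $\lambda=J+\int(\eta-\omega)\,dG$. The remaining bounds follow from (7). □

The lower bounds go through the one-sided quantity $U=\int u_-^2/f$.

**Lemma A.3.** *(i) On $\Omega$ we have $\mathrm{Reg}\le T^C(H^2+1/n)$. Also $\mathbb E\,\mathrm{Reg}\le T^C(\mathbb EH^2+1/n)$.*

*(ii) We have $U\le4H^2$. Under $(T_\alpha)$, we also have $U\le T^C(\mathrm{Reg}+1/n)$ on $\Omega$.*

*Proof.* (i) We use two known inequalities [Jiang and Zhang, 2009; Saha and Guntuboyina, 2020, Theorem E.1]. Gaussian mixture densities $f_1,f_2$ at Hellinger distance $H$ satisfy $(f_1'/f_1)^2\le-\log(2\pi f_1^2)$ and, for $0<\rho\le1/10$,
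$$\int\Big(\frac{f_1'}{f_1\vee\rho}-\frac{f_2'}{f_2\vee\rho}\Big)^2f_2\le CH^2\max\{|\log\rho|^3,|\log H|\}.$$

Let $X^*=\max|X_i|$. By (11), $\hat G(|a|\le X^*+C)\ge1/2$. The first inequality then bounds both scores by $C(1+|x|+X^*)$. Thus $\mathrm{Reg}\le C(1+X^*)^2$, and $\Omega^c$ contributes at most $T^C/n$ to its expectation.

On $\Omega$, the region $|x|>B$ contributes at most $T^Cn^{-5}$. The set $\{|x|\le B,\ f\wedge\hat f<1/n\}$ has $f$-mass at most $8B/n+4H^2$. On the rest, apply the second inequality with $\rho=1/n$.

(ii) The first claim holds pointwise. Under $(T_\alpha)$, $f$ is comparable to the even unimodal function $\varphi*e^{-V}$, so $f(x)\le Cf(y)$ for $|y|\le|x|$. Let $\ell=\log(\hat f/f)$. Then $u_-/f\le|\ell|$, and the Cauchy–Schwarz inequality gives
$$\ell(x)^2f(x)\le2\ell(0)^2f(x)+C|x|\,\mathrm{Reg}.$$
Integrate over $|x|\le B$, use $|\ell(0)|\le C\|u\|_\infty$, and bound $u_-^2/f$ by $f$ elsewhere. □

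Since $H^2\le\|u\|_1$, these lemmas already show that $\gamma_H,\gamma_R\ge1/2$.

*Proof of Lemma 2.5.* For $a\in\mathbb R$ and $\zeta=z-a$,
$$\pi^{-1/2}\,\overline{\varphi_2(\zeta)}\,e^{-t^2}=\frac1{2\pi}e^{\zeta^2/4}e^{-|\zeta|^2/2}.$$
Multiply by $\chi(z)\psi(z)$ and integrate over $S$. By the mean value property, the disc $|\zeta|<4T$ contributes $(1-n^{-8})\chi(a)\psi(a)$. Since $|\psi(z)|\le Ce^{t^2/2}$, the integrand is at most $C\sup|\chi|\,e^{-|\zeta|^2/4}$. So the rest of $S$ contributes $O(n^{-4}\sup|\chi|)$. Now integrate against $d\nu(a)$, and use $\omega=\varphi_2*\nu$ and $\psi\,d\hat G=0$. □

**Lemma A.4.** *Assume $(T_\alpha)$ with $\alpha<2$. Fix a sufficiently small $\delta>0$, and put $\sigma=T^{2\delta}$ and $\Lambda=T^2/\sigma^2$. If $V(x)\le L$, then for all $y$ and each fixed $v\ge1$,*
$$|V(y)-V(x)|\le C\Lambda+\frac{(y-x)^2}{4\sigma^2},\qquad \varphi_v*G(y)\le\exp\Big\{C\Lambda-V(x)+\frac{(y-x)^2}{2\sigma^2}\Big\}. \tag{14}$$

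*Proof.* Let $r=|y-x|$. If $\alpha\le1$, the difference is at most $\kappa r^\alpha\le C\sigma^2+r^2/(4\sigma^2)$. If $1<\alpha<2$, it is at most
$$CT^{2-2/\alpha}r+Cr^\alpha\le C\sigma^2T^{4-4/\alpha}+C\sigma^{2\alpha/(2-\alpha)}+r^2/(4\sigma^2).$$
This gives the first bound for small $\delta$. For the second, write $dG=e^{-V}\cdot e^VdG$ and apply the first bound to $e^{-V}$. The measure $e^VdG$ has uniformly bounded mass on unit intervals. □

### A.2 The Slack Cannot Be Too Small

**Lemma A.5.** *Under $(T_\alpha)$, there are infinitely many $n$ with $\mathbb P\big(\Omega\cap\{J\ge T^{-5}/n\}\big)\ge T^{-C}$.*

*Proof.* Let $\mathcal K$ be the convex set of functions $w$ in Lemma A.1. It contains zero. For a linear functional $Y$, put
$$M_k(Y)=\sup_{w\in\mathcal K}\big\{2\sqrt k\,Y(w)-k\|w\|_2^2\big\}.$$
Let $Y_n=\sqrt n\,\xi$. By (10), $M_{4n}(Y_n)\le n\|u\|_2^2+4nJ$ and $M_n(Y_n)\ge n\|u\|_2^2+2nJ$. Hence
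$$2nJ\ge M_{4n}(Y_n)-M_n(Y_n). \tag{15}$$

Let $F_n$ and $F$ be the empirical and true distribution functions. By Komlós et al. [1975], there is a coupling with a Brownian bridge $\mathbb B$ such that $Z_1=\|\sqrt n(F_n-F)-\mathbb B\circ F\|_\infty$ satisfies $\mathbb EZ_1^2\le CL^2/n$. Set $W(w)=-\int(\mathbb B\circ F)\,w'$ and $Z=Z_1+\|\mathbb B\|_\infty$.

For $k\in\{n,4n\}$ and $Y\in\{Y_n,W\}$, the supremum may be restricted to $\|w\|_2^2\le4Z/\sqrt n$, because the objective is otherwise negative. We have $\|w\|_1\le2\sqrt{2B}\|w\|_2+2n^{-10}$ and $\|w'\|_1^2\le C\|w\|_1\|w''\|_1\le C\|w\|_1$. So $\|w'\|_1\le T^C(1+Z)n^{-1/8}$ on the restricted set. Since $|Y_n(w)-W(w)|\le Z_1\|w'\|_1$, (15) gives
$$2n\,\mathbb EJ\ge\mathcal M(4n)-\mathcal M(n)-T^Cn^{-1/8},\qquad \mathcal M(k):=\mathbb EM_k(W).$$

The function $\mathcal M$ is finite and non-decreasing, and we claim that it is unbounded. The increasing union of the sets $\sqrt k\,\mathcal K$ contains every $\varphi*b$ with $b$ bounded, compactly supported and of integral zero. These functions form a dense subspace of $L_2$. For any orthonormal $e_1,\dots,e_m$ in this subspace, monotone convergence gives $\lim\mathcal M(k)\ge\sum_j\operatorname{Var}e_j(X_1)$. By density, the same holds for $e_j=\sqrt2\cos(2\pi jx)1_{[0,1]}$. Their variances tend to a positive limit, which proves the claim.

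It follows that $\mathcal M(4^{j+1})-\mathcal M(4^j)\ge j^{-2}$ infinitely often. For these $n=4^j$ we get $\mathbb EJ\ge c/(nT^4)$. Since $J\le CT^3/n$ on $\Omega$ and $J\le C$ always, the lemma follows. □

For $\alpha\le1$, an explicit test function gives a statement for all $n$.

**Lemma A.6.** *Assume $(T_\alpha)$ with $\alpha\le1$. For some $A$,*
$$\mathbb P\big(\Omega\cap\{J\le T^{-A}/n,\ \lambda\le T^{-A}/\sqrt n\}\big)\to0.$$

*Proof.* Define $\theta$ and $s\sim T$ by $\theta=e^{-s^2/2}=T^{-A/2}/\sqrt n$. Let $h$ be holomorphic on $\{|t|<s\}$, with real part the Poisson integral of the boundary values $\pm V(x)$ on $t=\pm s$. These values are Hölder continuous, so $h$ extends continuously to the boundary. We have $|\operatorname{Re}h(z)|\le C(T+|x|)$, and $\operatorname{Re}h=0$ on $\mathbb R$ by symmetry.

Put $b(a)=e^{isa+h(a-is)}$ and $g=\theta^{-1}\varphi*b$, so that $|b|=e^{-V}$. Shifting contours gives
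$$g(x)=e^{isx}(\varphi*e^{h})(x),\qquad \varphi*g(x)=\theta e^{isx}\big(\varphi_2*e^{h(\cdot+is)}\big)(x).$$
Since $V$ is subadditive,
$$|g|\le\min(1,Ce^{-V}/\theta),\qquad |\varphi*g|\le\min(1,C\theta e^V),\qquad p\le Ce^{-V}.$$
Thus $\int|g|\le T^C$. By (11) and (12), $|\int gu|=|\int\varphi*g\,d\nu|\le T^C\theta$ on $\Omega$. These powers of $T$ do not depend on $A$. Now
$$\theta\,\Big|\lambda\int g+\int gu-\xi(g)\Big|=\Big|\int b\psi\Big|\le CJ .$$
For large $A$, the event in the statement therefore implies $\sqrt n\,|\xi(g)|\le1/T$.

Interior estimates give $|h'|\le C$ and $|h''|\le C/T$ on $|z|\le T/2$. Writing $h'(0)=i\beta$, with $\beta$ real and bounded, we obtain
$$g(x)=e^{h(0)-\beta^2/2}e^{i(s+\beta)x}+O\big((1+x^2)/T\big).$$
By the Riemann–Lebesgue lemma, the variance of $\operatorname{Re}g(X_1)$ is bounded below. Since $g$ is deterministic and $|g|\le1$, the Berry–Esseen theorem gives $\mathbb P(\sqrt n|\xi(g)|\le1/T)\to0$. □

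### A.3 Lower Bounds

**Proposition A.7.** *Assume $(T_\alpha)$ with $2/3<\alpha\le2$. Let $\gamma=1/2$ if $\alpha<2$, and $\gamma=(2+v)/(2+2v)$ if $\alpha=2$. Fix $\epsilon\in(0,1/8)$ and $A>0$. For large $n$, on the event $\Omega\cap\{U\le n^{-\gamma-4\epsilon}\}$,*
$$J\le T^{-A}/n\quad\text{and}\quad\lambda\le T^{-A}/\sqrt n .$$

*Proof.* **Step 1: the far tails.** If $\alpha<2$, define $x_1>0$ by $V(x_1)=(1/2-\epsilon)L$ and let $r=4T$. If $\alpha=2$, let $x_1=(1-2\epsilon)\sqrt v\,T$ and $r=\epsilon\sqrt v\,T$. In both cases $\mathbb P(|X_1|\ge x_1-r)\le Cn^{\gamma-1+3\epsilon}$. By the Cauchy–Schwarz inequality and (13),
$$\int_{|x|\ge x_1}\varphi*u_-\le\big(U\,\mathbb P(|X_1|\ge x_1-r)\big)^{1/2}+2e^{-r^2/2}\|u\|_1\le n^{-1/2-c}.$$

For $|x|\ge x_1$ we have $p\le n^{-c}$. So (12) and $\max|X_i|\le B$ give $\int_{|x|\ge x_1}|\eta|\le n^{-1/2-c}$. Also
$$\int_{x_1}^{x_1+1}\psi\le CJe^{V(x_1+1)}\le n^{-1/2-c}.$$
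Integrating $\lambda\le\psi+\varphi*u_-+\eta$ over $[x_1,x_1+1]$ shows that $\lambda\le n^{-1/2-c}$. This proves the second claim.

Since $\psi\ge0$ and $\int(\psi-\lambda)=0$, we have $\int_{|x|\ge x_1}(\omega-\eta)\le2x_1\lambda$. The identity $\varphi*|u|=\omega+2\varphi*u_-$ then gives $\int_{|x|\ge x_1}\varphi*|u|\le n^{-1/2-c}$. By (7) and (13),
$$\iint_{S\cap\{|x|\ge x_1\}}\big|[\psi][\omega]\big|\le n^{-1-c}. \tag{16}$$

**Step 2: conclusion for $\alpha=2$.** Use (9) with $\sigma^2=2\epsilon v$ and $|x|\le x_1$. We have
$$\sup_y\{V(y)-(y-x)^2/\sigma^2\}=\frac{x^2}{2v-\sigma^2}\le(1/2-\epsilon)L .$$
The bound on $J$ in (13) therefore gives $K_\psi(0)\le-(1/2+\epsilon)L+C\log T$. Also $K_\psi(\pm T)\le CL$. By convexity, there is $\epsilon_1>0$ such that $K_\psi(t)\le-(1+\epsilon)L/2$ for $|t|\le\epsilon_1T$. Together with (16), this shows that $|[\psi][\omega]|$ has integral at most $n^{-1-c}$ over the part of $S$ outside the two rectangles $\{|x|\le x_1,\ \epsilon_1T\le|t|\le4T\}$.

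By Runge's theorem, a real polynomial $Q$ can approximate $\pm ie^{z^2}$ on the rectangles $\{|x|\le\sqrt v,\ \epsilon_1\le\pm t\le4\}$. Choose $Q$ so that $k(z)=1+Q(z)^2e^{-2z^2}$ has modulus at most $1/2$ there. The function $k$ is bounded on $\{|t|\le4\}$, and $k\ge1$ on $\mathbb R$. Apply (5) with $\chi=k(z/T)^N$ and $N=\lceil\log^2T\rceil$. This gives
$$J\le T^C2^{-N}/n+C^Nn^{-1-c}\le T^{-A}/n .$$

**Step 3: concentration on a curve.** From now on $\alpha<2$. Take $\delta,\sigma,\Lambda$ from Lemma A.4. Because $\alpha>2/3$, we may choose $\delta$ so small that also
$$x_1/T\le CT^{2/\alpha-1}\le C\Lambda. \tag{17}$$
Put $\Delta=T^{1-\delta}$, so that $\Lambda=o(\Delta^2)$. For $|x|\le x_1$, let $\tau=\tau(x)=\sqrt{L-2V(x)}$, which lies in $[\sqrt{2\epsilon}\,T,T]$.

By (13) and (14),
$$K_\psi(0)\le-L+V(x)+C\Lambda,\qquad K_\psi(\tau),\,K_\omega(\tau)\le-L/2+\tau^2/2+C\Lambda.$$
On the real line, $\varphi_2*|\nu|\le2p+\omega$ and $|\omega|\le T^Ce^{-V(x)}$. So (7) and (14) give
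$$K_\omega(t)\le t^2/4-V(x)+C\Lambda\qquad(|t|\le4T).$$

Up to $C\Lambda$, the affine function $t\mapsto-L/2-\tau^2/2+t\tau$ thus bounds $K_\psi$ at $0$ and $\tau$, and bounds $K_\omega$ at $\tau$ and $2\tau$. By convexity,
$$K_F(t)-t^2/2\le-L/2-(t-\tau)^2/2+C\Lambda,$$
with $F=\psi$ on $[0,\tau]$ and $F=\omega$ on $[\tau,2\tau]$. For $2\tau\le t\le4T$, the direct bound gives $K_\omega(t)-t^2/2\le-L/2-\tau^2/2+C\Lambda$. Negative $t$ are symmetric.

Let
$$\mathcal N=\{|x|\le x_1,\ \big||t|-\tau(x)\big|\le2\Delta\}.$$
The function $\tau$ varies by $o(\Delta)$ over unit intervals. Sum the preceding bounds over such intervals, use (13) for the other factor, and add (16). The result is
$$\iint_{S\setminus\mathcal N}\big|[\psi][\omega]\big|\le n^{-1}e^{-\Delta^2/4}. \tag{18}$$

**Step 4: the weight.** Let $q(y)=\pi/\sqrt{L-2V(y)}$ where $V(y)\le(1-\epsilon)L/2$, and $q(y)=0$ elsewhere. Fix a multiple $N$ of four and define
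$$\Theta(z)=\int_0^z\varphi_L*q,\qquad \chi=\cosh^N(\Theta/2).$$
Then $\chi\ge1$ on $\mathbb R$. On $S$ we have $|\varphi_L(z-y)|\le e^8\varphi_L(x-y)$. Hence, by (17),
$$|\chi(z)|\le\exp\{CN(1+\min(|x|,x_1)/T)\}\le e^{CN\Lambda}\qquad\text{on }S. \tag{19}$$

For $|x|\le x_1$ and all $y$, we have $|q(y)-q(x)|\le CT^{-3}|V(y)-V(x)|$. Since $\int\varphi_L(z-y)\,dy=1$, (14) gives $|\varphi_L*q(z)-q(x)|\le C\Lambda/T^3$. Therefore
$$\Theta(x+it)=\Theta(x)+i\pi t/\tau(x)+O(T^{-4\delta}).$$

On $\mathcal N$ it follows that $\chi=\sinh^N(\theta+i\vartheta)$, where $\theta=\operatorname{Re}\Theta/2$ and $|\vartheta|\le CT^{-\delta}$. Now
$$\sinh(\theta+i\vartheta)=\sinh\theta\cos\vartheta\,\big(1+i\tan\vartheta/\tanh\theta\big).$$
So $\operatorname{Re}\chi\ge0$ unless $|\theta|\le C_NT^{-\delta}$, in which case $|\chi|\le C_NT^{-\delta N}$. The latter case includes all points with $|x|\le\Delta$. In summary,
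$$\operatorname{Re}\chi\ge-C_NT^{-\delta N}\ \text{ on }\mathcal N,\qquad |\chi|\le C_NT^{-\delta N}\ \text{ on }\mathcal N\cap\{|x|\le\Delta\}. \tag{20}$$

**Step 5: conclusion for $\alpha<2$.** Take real parts in (5), and use (18), (19) and $\psi=\omega+\lambda-\eta$:
$$J\le-\frac1{\sqrt\pi}\iint_{\mathcal N}\operatorname{Re}\chi\,|[\omega]|^2+\iint_{\mathcal N}|\chi|\,|[\lambda-\eta]|\,|[\omega]|+n^{-1}e^{-\Delta^2/5}.$$
By (13) and (20), the first term and the part of the second with $|x|\le\Delta$ are at most $C_NT^{C-\delta N}/n$. Here the exponent $C$ does not depend on $N$.

For $\Delta\le|x|\le x_1$, use (12), Step 1 and the bound $p(x)\le Ce^{-c|x|^\alpha}$. The second integrand is then at most
$$T^Cn^{-1}e^{CN(1+|x|/T)}\big(e^{-c|x|^\alpha}+n^{-c}\big).$$
Because $\alpha>2/3$, we have $|x|/T=o(|x|^\alpha)$ and $|x|/T=o(L)$ uniformly on this range. This part is therefore smaller than $1/n$ times any fixed negative power of $T$. Choosing $N$ with $\delta N>A+C$ completes the proof. □

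*Proof of Theorems 2.1 and 2.2.* We have already shown that $\gamma_H,\gamma_R\ge1/2$. Combine Lemma A.5 with Proposition A.7 for $A=6$. For infinitely many $n$, the event $\Omega\cap\{U>n^{-\gamma-4\epsilon}\}$ has probability at least $T^{-C}$. By Lemma A.3(ii), both risks are then at least $n^{-\gamma-5\epsilon}$. Letting $\epsilon\to0$ gives $\gamma_H,\gamma_R\le\gamma$.

If $\alpha\le1$, use Lemma A.6 in place of Lemma A.5. It gives $\mathbb P(U>n^{-1/2-4\epsilon})\to1$. On $\Omega$ both losses are at most $T^C/\sqrt n$, so Lemma A.3(ii) yields the convergence in probability. □

### A.4 Upper Bounds

By Lemma A.3(i), it is enough to bound $\mathbb EH^2$.

*Proof of Theorem 2.3.* We work on $\Omega$. Since $V$ is subadditive, $f$ and $p$ are comparable to $e^{-V}$. By (12), $\varphi*P_n\le C_1(e^{-V}+L/n)$. Define
$$\rho=\max(\lambda,3C_1L/n),\qquad C_1e^{-V(x_0)}=\rho/2,\qquad x_1=x_0+4T .$$
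By (13), $x_0\asymp L^{1/\alpha}$. Since $\alpha<2/3$, we have $V(x_1)-V(x_0)=o(1)$, and so $e^{-V(x_1)}\asymp\rho$.

Let
$$q(x)=\max_{|y|\le x_1}\{V(y)-e^{-8}|x-y|/T\},\qquad \chi=\exp(\varphi_L*q).$$
The function $q$ is $e^{-8}/T$-Lipschitz, so $|\varphi_L*q(z)-q(x)|\le1$ on $S$. Thus $\operatorname{Re}\chi$ and $|\chi|$ are both comparable to $e^{q(x)}$ on $S$.

We have $q\ge V$ on $[-x_1,x_1]$. Everywhere,
$$q(x)\le V(x)+CT^{\alpha/(1-\alpha)},\qquad q(x)\le V(x_1)-e^{-8}(|x|-x_1)_+/T .$$
As $T^{\alpha/(1-\alpha)}=o(L)$, the first bound shows that $|x|\le(1-\epsilon)x_1$ contributes negligibly to $\int e^q$, for each fixed $\epsilon$. The second then gives $\int e^q=o(x_1/\rho)$.

Write $E_n=n^{-1}\exp\{CT^{\alpha/(1-\alpha)}\}$. By (5), Young's inequality and (12),
$$\int_{-x_1}^{x_1}\psi+\iint_Se^q|[\omega]|^2\le C\lambda^2\int e^q+C\iint_Se^q|[\eta]|^2+n^{-3}\le o(\rho x_1)+E_n. \tag{21}$$

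Suppose that $\rho=\lambda$. Then $\varphi*P_n<\lambda$ outside $[-x_0,x_0]$, so $\hat G$ is supported in this interval. Hence
$$\int_{|x|>x_1}(\psi-\lambda)\le\int_{|x|>x_1}\varphi_2*\hat G\le Cn^{-4}.$$
Since $\int(\psi-\lambda)=0$, we get $2x_1\lambda\le\int_{-x_1}^{x_1}\psi+Cn^{-4}$. Now (21) gives $\rho x_1\le CE_n$. This bound is trivial if $\rho\ne\lambda$.

It follows from (21) and (8) that $\int_{-x_1}^{x_1}u^2/f\le CE_n$. By (11), $\hat f\le C(e^{-V}+L/n)$, and $\hat f$ has mass at most $n^{-3}$ outside $[-B-8T,B+8T]$. So $\int_{|x|>x_1}(f+\hat f)\le T^C\rho$. Altogether $H^2\le T^CE_n$ on $\Omega$. □

*Proof of Theorem 2.4.* We work on $\Omega$.

**Step 1: little mass lies far out.** Choose $r$ with $1\le r=o(T)$ and $G(|a|>r)\le n^{-2}$. Put $\beta=\log(T/r)\to\infty$, $R=T/\sqrt\beta$ and $m=\lceil L/\beta\rceil$. The function
$$\phi(a)=\frac R\pi\int_0^{\pi/R}\sin^{2m}(\theta a)\,d\theta$$
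is at most $1/n$ on $[-r,r]$ and at least $c/\sqrt m$ outside $[-R,R]$. It is a combination of exponentials $e^{isa}$ with $|s|\le2\pi m/R=o(T)$, with total absolute weight at most one. Since $|\mathcal F\nu(s)|\le e^{s^2/2}\|u\|_1$, we conclude that
$$\hat G(|a|>R)\le n^{-1/2+o(1)}. \tag{22}$$

**Step 2: the central part.** Let $\nu_0$ be the restriction of $\nu$ to $[-R,R]$. On the complex disc $|\zeta|\le8T$, the function $\mathcal F\nu_0$ is within $1/n$ of its Taylor polynomial of degree $k=\lceil L/\sqrt{\log\beta}\rceil=o(L)$.

For fixed $\epsilon>0$, this polynomial is at most $n^{-1/2+\epsilon^2/2+o(1)}$ on $[-\epsilon T,\epsilon T]$. By Bernstein's growth bound for polynomials, its maximum on the disc is larger by at most $(C/\epsilon)^k=n^{o(1)}$. Since $\epsilon$ is arbitrary, $|\mathcal F\nu_0|\le n^{-1/2+o(1)}$ on the disc.

Shift the Fourier inversion integral to the line $\operatorname{Im}\zeta=x/v$, and use $|\mathcal F\nu_0|\le2e^{R|x|}$ on the part of that line outside the disc. This gives
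$$|\varphi_v*\nu_0(x)|\le n^{-1/2+o(1)}e^{-x^2/(2v)}\qquad(v=1,2;\ |x|\le4T). \tag{23}$$
With (22), we also have $|\mathcal Fu(s)|\le n^{-1/2+o(1)}e^{-s^2/2}$ for $|s|\le T$.

**Step 3: the multiplier is large.** Fix $\epsilon\le1/12$ and an integer $d\ge2/\epsilon^2$. Let $s_j=(1+j/d)\epsilon T$ for $1\le j\le d$. The covariance matrix of $(\cos s_jX_1)_j$ tends to $I/2$. For such bounded vectors, the Berry–Esseen theorem for convex sets [Bentkus, 2003] has error $O(n^{-1/2})$. So, outside an event of probability $Cn^{-1/2}$, some $s_j$ satisfies $|\mathcal F\xi(s_j)|\ge n^{-1/2-\epsilon^2/4}$. By (13), the exceptional event contributes at most $T^C/n$ to $\mathbb EH^2$.

Off that event,
$$\tfrac12n^{-1/2-9\epsilon^2/4}\le|\mathcal F(\psi-\lambda)(s_j)|\le2\int(\lambda-\psi)_+\le2\int\min(\lambda,\varphi*P_n)\le T^C\lambda+n^{-3}.$$
Thus $\lambda\ge n^{-1/2-3\epsilon^2}$.

**Step 4: no distant atoms.** Let $|a|\ge6\epsilon T$. By (12), $|\eta(a)|\le n^{-1/2-4\epsilon^2}$. By (23), or trivially if $|a|>4T$,
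$$\omega(a)\ge\varphi_2*\nu_0(a)-n^{-2}\ge-n^{-1/2-8\epsilon^2}.$$
So $\psi(a)>0$, and $\hat G$ is supported in $[-6\epsilon T,6\epsilon T]$.

For $|x|\le2T$, (22) and (23) now give
$$|u(x)|\le n^{-1/2+12\epsilon+o(1)}\varphi(x)+n^{-2},\qquad\text{while}\quad f(x)\ge n^{-o(1)}\varphi(x).$$
Both $f$ and $\hat f$ have mass at most $1/n$ outside $[-2T,2T]$. Hence $H^2\le n^{-1+25\epsilon}$. Let $\epsilon\to0$. □

*Proof of Theorem 3.1.* A minimizer of (6) exists by vague compactness and lower semicontinuity. Repeat the proof of Lemma A.1 with $\Gamma=\varphi_3*(P_n-\tilde f)$. It shows that $\tilde G$ has mass one and that $\tilde G(I)\le C\sup_I\varphi_3*P_n$ for unit intervals $I$. So Lemma A.3(i) applies to $\tilde f$, and
$$\tilde f\le C\varphi_2*\tilde G\le C\varphi_7*P_n. \tag{24}$$

**Step 1: a mixture that follows the noise.** Fix $\epsilon\in(0,1/8)$ and let $s_y^2=((1-5\epsilon)L-V(y))_+$. Define
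$$k_y(a)=\frac1{2\pi\sqrt{1-\epsilon}}\int_{-s_y}^{s_y}\exp\Big\{\frac{s^2/2+is(a-y)-\epsilon(a-y)^2/2}{1-\epsilon}\Big\}ds .$$
A Gaussian integral shows that
$$\Pi_y(x):=\varphi*k_y(x)=\frac{\sin (s_y(x-y))}{\pi(x-y)}\,e^{-\epsilon(x-y)^2/2}.$$

By (14),
$$e^{V(a)}|k_y(a)|\le n^{1/2-3\epsilon/2+o(1)}\,e^{V(y)/2-\epsilon(a-y)^2/4}\,1\{s_y>0\}.$$
At $y=X_1$, this variable is at most $n^{1-4\epsilon+o(1)}$, and its second moment is at most $n^{1-3\epsilon+o(1)}$. Put $b=\int k_y\,d\xi(y)$. Bernstein's inequality on a polynomially fine grid gives $|b|\le n^{-\epsilon}e^{-V}$ on $[-n,n]$ with probability $1-O(n^{-2})$. Outside that interval the bound holds deterministically. We work on the intersection of this event with $\Omega$.

Let $m_0=1+\int b$. Then $G_1=(G+b\,da)/m_0$ is a probability measure with $G_1\le3G$. Write $f_1=\varphi*G_1$.

With $Z$ standard normal, $|\mathcal F(\delta_y-\Pi_y)(s)|=\mathbb P(|s+\sqrt\epsilon Z|>s_y)$. Therefore
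$$\|\varphi*(\delta_y-\Pi_y)\|_2^2+\Big(1-\int\Pi_y\Big)^2\le CTn^{\epsilon}e^{-s_y^2}.$$
By (14), $\int e^{-s_y^2}f(y)\,dy\le n^{-1+5\epsilon+o(1)}$. Also $\int(\Pi_y^2/f)\le n^{o(1)}e^{V(y)}1\{s_y>0\}$, because $f\ge ce^{-V}$. Now
$$P_n-m_0f_1=\int(\delta_y-\Pi_y)\,d\xi(y),\qquad m_0f_1-f=\int\Pi_y\,d\xi(y).$$
Computing variances, with expectations restricted to our event, we obtain
$$\mathbb E\|\varphi*(f_1-P_n)\|_2\le n^{-1+3\epsilon+o(1)},\qquad \mathbb E\int\frac{(f_1-f)^2}f\le n^{-1+o(1)}. \tag{25}$$

**Step 2: comparison with $\tilde f$.** Let $w=\tilde f-f_1$ and $F=\varphi*w$. By the definition of $\tilde f$, $\|F\|_2\le2\|\varphi*(f_1-P_n)\|_2$.

Fix $x$ with $V(x)\le L$, and use (9) with $q=2$ and $\sigma$ from Lemma A.4. By (24) and (12), $\varphi_2*(\tilde G+G_1)\le C(\varphi_8*G+L/n)$. So (7) and (14) give $K_F(2t)\le t^2-V(x)+C\Lambda$ for $|t|\le4T$. By convexity,
$$2K_F(t)-t^2\le K_F(0)+K_F(2t)-t^2\le\log\|F\|_2-V(x)+C\Lambda .$$
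It follows from (8) that
$$\int_{x-1}^{x+1}w^2\le n^{o(1)}e^{-V(x)}\|F\|_2+Cn^{-8}.$$
Summing over unit intervals gives
$$\int_{\{V\le L\}}w^2/f\le n^{o(1)}\|F\|_2+n^{-6}.$$
By (24), the expected mass of $f+\tilde f$ on $\{V>L\}$ is at most $n^{-1+o(1)}$. With (25), this gives $\mathbb EH^2\le n^{-1+3\epsilon+o(1)}$. Let $\epsilon\to0$. □
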